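# Location by Dynamic Programming: Exact Worst-Case Errors and the Limits of Ordering the Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baker's dynamic programming heuristic chooses $K$ of $n$ sites by scanning them and retaining one set of each cardinality. Cornuejols, Fisher and Nemhauser showed that its relative error can reach $(K-1)/(2K-1)$, and $\alpha^K$ when the sites are sorted by value, where $\alpha=1-1/K$. They gave no upper bound. For problems without fixed costs, we show that the two worst-case errors are exactly $\alpha$ and $\alpha^2$. No rule that sorts the sites by an index of their own data improves on $\alpha^2$. More generally, for fixed $p$ and $q<K$, making $p$ passes in such an order and retaining the best $o(n^q)$ sets of each cardinality leaves a worst-case error of at least $(1-q/K)\alpha^p$. Random orders behave differently. With $n$ sites drawn with replacement, the expected error is at most $1/e+1/(2\sqrt K)$. With a random permutation it is at most $1-1/e$, but for large $K$ we construct problems on which it exceeds $0.38>1/e$. In the worst case, therefore, shuffling is strictly inferior to sampling with replacement.

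---

A firm may keep accounts at $K$ sites chosen from $J=\{1,\dots,n\}$, where $2\le K\le n$. It earns $c_{ij}$ by paying client $i\in\{1,\dots,m\}$ from site $j$. We assume throughout that there are no fixed costs, so the problem is

$$z=\max_{|S|\le K}F(S),\qquad F(S)=\sum_i\max_{j\in S}c_{ij}.$$

Following Cornuejols, Fisher and Nemhauser [6], we put $F(\emptyset)=z_R=\sum_i\min_jc_{ij}$, assume $z>z_R$, and assign a solution of value $\underline z$ the error

$$G=(z-\underline z)/(z-z_R).$$

They call a heuristic *good* if its error is bounded away from one. They prove that the greedy heuristic has worst-case error $\alpha^K<1/e$, where $\alpha=1-1/K$. This bound extends to monotone submodular functions [15], and no polynomial algorithm has a smaller constant unless P = NP [8].

The analysis in [6] is incomplete for the dynamic programming heuristic of Baker [4]. Theorem 8 of [6] exhibits an error of $(K-1)/(2K-1)$, and the discussion after Theorem 9 exhibits $\alpha^K$ for Baker's recommended order, by decreasing column sums. Whether the heuristic is good was left undecided. We know of no later improvement of either bound.

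Related methods have been studied extensively. One pass in arbitrary order suffices for error $1/2+\epsilon$ [3], and this is optimal with small memory [9]. In random order, error $1/e+\epsilon$ is attainable [1], [12]. The algorithm of Liu, Rubinstein, Vondrák and Zhao [12] is the closest to Baker's. It too keeps a solution of each cardinality, but it reconsiders elements accepted earlier. Pareto optimization [7], [11], [16] applies random changes to a similar table and attains essentially the greedy guarantee. Limitations of algorithms that sort their input by a fixed priority were studied in [5] and, for dynamic programming, in [2].

This paper determines how much Baker's recursion can gain from a better order, more passes or a larger state space. For one pass and one set of each cardinality, the results are as follows.

| Order of the sites | Lower bound in [6] | Worst-case (expected) error |
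|---|---|---|
| Arbitrary | $(K-1)/(2K-1)$ | exactly $\alpha$ |
| Decreasing column sums | $\alpha^K$ | exactly $\alpha^2$ |
| Any index rule | | at least $\alpha^2$ |
| Random permutation | | at most $1-1/e$; above $0.38$ for large $K$ divisible by 10 |
| $n$ draws with replacement | | at most $\alpha^K+1/(2\sqrt K)$ |

So Baker's order is an optimal index rule, yet it guarantees only what two greedy steps guarantee. The last two rows show that visiting every site once can be worse than sampling, although sampling misses about $n/e$ sites. In view of [3] and [12], neither phenomenon follows from general lower bounds for streaming algorithms.

In §1 we define the heuristic and its extensions and prove their elementary guarantees. In §2 we prove the lower bound for index rules. The guarantees for random orders are in §3, and the example for random permutations is in §4. The constructions of §2 and §4 are our main contribution. The upper bounds adapt familiar arguments.

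## 1. The Dynamic Programming Heuristic and Its Extensions

The heuristic of *width* $W$ maintains lists $L_0,\dots,L_K$, each initially $\{\emptyset\}$. We call $L_r$ *level* $r$. When site $j$ is scanned, the sets $S\cup\{j\}$, $S\in L_{r-1}$, are *offered* to level $r$, simultaneously for $r=1,\dots,K$. Each level retains the $W$ most valuable distinct sets it has received so far. Ties favor the set received earlier, as in [6]. After $p$ passes through the sites, all in the same order, the best retained set is returned. Its value is $z_{DP}$.

The case $W=p=1$ gives Baker's heuristic. (Our level $r$ may hold fewer than $r$ sites, but then its set has the same row maxima as Baker's.) Increasing $W$ is the usual way to strengthen a restricted dynamic program [13].

An *index rule* specifies, for each $m,n,K$, a linear order on $\mathbb R^m$, and scans the sites in the order of their columns. We require neither continuity nor computability. *Baker's order* is any order by nonincreasing column sums.

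In proving upper bounds we subtract the row minima, so that $z_R=0$. We use two standard consequences of monotonicity and submodularity. For any set $S$ and nonempty set $O$,

$$\frac1{|O|}\sum_{j\in O}F(S\cup\{j\})\ \ge\ F(S)+\frac{F(O)-F(S)}{|O|}.\tag{1}$$

Also, a uniformly random $s$-subset $O'$ of $O$ satisfies

$$\mathbb E\,F(O')\ \ge\ sF(O)/|O|.\tag{2}$$

**THEOREM 1.** (a) *If $q\ge1$, $W\ge\sum_{i<q}\binom ni$ and $q+p-1\le K$, then $G\le(1-q/K)\alpha^{p-1}$ for every order.*

(b) *If $W=1$ and $p<K$, then $G\le\alpha^{p+1}$ for Baker's order.*

**PROOF.** Suppose level $r$ never changes after some pass, and let $S$ be its best set. By the end of the next pass, level $r+1$ has received every set it will ever receive, including each $S\cup\{j\}$. It never changes again, and by (1) its best set $S'$ satisfies $z-F(S')\le\alpha(z-F(S))$.

In (a), the levels below $q$ discard nothing. Level $q$ therefore receives all sets of at most $q$ sites in the first pass, and its best value is at least $qz/K$ by (2). In (b), level 1 is final after the first site and has value at least $z/K$. Hence level 2 is final after the first pass and has error at most $\alpha^2$. In both cases, apply the first paragraph $p-1$ times. Q.E.D.

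## 2. Analysis of Index Rules

A simple example shows what can go wrong. Take $KD$ clients and $(K-1)D+1$ sites. Let $c_{ij}=1+\epsilon i$ for $j\le i<j+D$, and $c_{ij}=0$ otherwise. Scan in the natural order with $W=p=1$. By induction, after site $j\ge r$, level $r$ holds $\{j-r+1,\dots,j\}$, because this set is slightly better than the preceding one. Every retained set serves at most $D+K-1$ clients, whereas $K$ sites can serve them all. The error tends to $\alpha$ as $\epsilon\to0$ and then $D\to\infty$.

Here a small upward drift drags all levels along together. For the general result we need a fresh drift in every pass, and we must conceal it from the index rule.

**THEOREM 2.** *Fix $p\ge1$, $1\le q<K$, a width $W=W(n)=o(n^q)$, an index rule and $\epsilon>0$. There is a problem with a 0-1 matrix for which*

$$G\ge(1-q/K)\alpha^p-\epsilon .$$

The rule is handled by the following consequence of the lexicographic Ramsey theorem of Fishburn and Graham [10].

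**LEMMA 1** [10]. *For all $d,N$ there is an $M$ with this property. For every linear order on $\{1,\dots,M\}^d$ there are $N$-element sets $A_1,\dots,A_d\subseteq\{1,\dots,M\}$ and a coordinate $\gamma$ such that vectors of $A_1\times\dots\times A_d$ that differ in coordinate $\gamma$ are ordered by that coordinate, either always increasingly or always decreasingly.*

**PROOF OF THEOREM 2.** A *word* assigns a symbol to each of a set of positions. We identify it with its set of (position, symbol) pairs. These pairs will be the clients, and a site will earn 1 from each client in its word.

*Step 1. The words.* Let $B$ and $D$ be large integers. Constants in $O(1)$ may depend on $K,p,B$, but not on $D$ or $W$. Put

$$\ell=K+p,\qquad s_k=\ell+1-k,\qquad t_k=s_kD\quad(k=1,\dots,p).$$

We define *anchors* $b_0,\dots,b_{q-1}$ and words $a_0,\dots,a_{\ell D}$.

The *main positions* are the pairs $(x,u)$ with $x=(x_0,\dots,x_p)\in\mathbb Z_K^{p+1}$ and $1\le u\le D$, each repeated $B$ times. Define functions $w_0,\dots,w_\ell$ with values in $\mathbb Z_K$ by

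$$w_0(x)=x_0,\qquad w_i(x)=i\quad(1\le i\le K),\qquad w_{s_k}(x)=x_k\quad(1\le k\le p).$$

At $(x,u)$, anchor $b_i$ has symbol $x_0+i$. If $t=iD+u'$ with $0\le u'<D$, then $a_t$ has symbol $w_{i+1}(x)$ when $u\le u'$, and $w_i(x)$ otherwise.

There are also $p$ *drift zones*. Zone $k$ consists of $t_k$ cells of $(2\ell)^{p-k}$ positions each. Anchor $b_i$ has the integer symbol $-i$ throughout the zones. In zone $k$, the word $a_t$ has symbol 1 on the first $h_k(t)$ cells and 0 on the others, where

$$h_k(t)=t\quad(t\le t_k),\qquad h_k(t)=\max\{0,\ t_k-s_k(t-t_k)\}\quad(t>t_k).$$

Thus $h_k(t)=0$ for $t\ge t_k+D$. The anchors are disjoint, and $a_0=b_0$. For $0\le k\le p$ let

$$E_k=b_0\cup\dots\cup b_{q-1}\cup a_{t_1}\cup\dots\cup a_{t_k}.$$

We need three facts, for $1\le k\le p$.

(i) $|a_t\triangle a_{t-1}|\le\lambda$, for some $\lambda\ge1$ independent of $D$.

(ii) $a_t\subseteq E_k$ for $t\ge t_k$.

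(iii) $|E_{k-1}\cup a_t|$ is strictly increasing for $0\le t\le t_k$.

Fact (i) is immediate. For (ii), the main symbols of $a_t$ are among $x_1,\dots,x_k$. In zones $j\le k$, the set $E_k$ contains both 0 and 1 at every position. In zones $j>k$, the word $a_t$ agrees with $b_0$.

For (iii), consider the fraction of vectors $x$ for which the symbol $w_i(x)$ is missing from $E_{k-1}$. It is zero for $i=0$, and it equals $(1-q/K)\alpha^{k-1}$ for every $1\le i\le s_k$. The main contribution to $|E_{k-1}\cup a_t|$ therefore never decreases. Zones $j<k$ contribute a constant. In zones $j\ge k$, the set $E_{k-1}$ contains every 0 and no 1. Zone $k$ thus gains $(2\ell)^{p-k}$ at each step. At most one zone $j>k$ loses at that step, and it loses at most $\ell(2\ell)^{p-k-1}$. This proves (iii).

*Step 2. Forcing the order.* We use the $N=q+\ell D$ words

$$b_0,\dots,b_{q-1},a_1,\dots,a_{\ell D},\tag{3}$$

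with $c$ identical sites for each. Choose $c\ge2K+2$ so large that $c^q\ge W(cN)$.

Add one more position, the *stamp*, and let $d$ be the total number of positions. Take $M$ from Lemma 1 and let the clients be $\{1,\dots,d\}\times\{1,\dots,M\}$. A vector $y\in\{1,\dots,M\}^d$ determines the column with ones in rows $(i,y_i)$, so the index rule orders these vectors.

Apply Lemma 1 and identify the stamp with coordinate $\gamma$. Identify the other positions with the other coordinates, renaming their symbols injectively into the sets $A_i$. Give the $N$ words distinct stamps from $A_\gamma$, chosen so that the rule sorts them as in (3). Each pass now consists of $N$ *blocks* of $c$ identical sites.

The *region* of a set of sites is the union of its words, without the stamps. For a retained set, $F$ differs from the size of the region by $O(1)$.

*Step 3. The first $q$ blocks.* We claim that after $i\le q$ blocks, the best $\min(W,c^i)$ sets at each level $r\ge i$ meet all of these blocks. This is trivial for $i=0$.

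During block $i+1$, such a set can be overtaken only by a strictly better one, which must meet all $i+1$ blocks. Each site of block $i+1$ therefore offers to every level $r\ge i+1$ at least $\min(W,c^i)$ sets meeting all $i+1$ blocks. These offers are distinct and have the largest value available. The claim follows.

Call the end of block $q$ *moment 0*. At that moment every level $r\ge q$ holds $W$ sets with region $E_0$. Level $q$ never changes again, since its sets have value $qd$ and every column has sum $d$.

*Step 4. The ideal trajectory.* Number all later blocks, over all passes, by $\tau=1,2,\dots$, and let $a(\tau)$ be the word of block $\tau$. Put $R(0)=E_0$. In pass $k$ put

$$R(\tau)=\begin{cases}E_{k-1}&\text{if }a(\tau)\text{ is an anchor},\\ E_{k-1}\cup a_{\min(t,t_k)}&\text{if }a(\tau)=a_t.\end{cases}$$

For $k\ge0$, let $R_{q+k}(\tau)$ equal $R(\tau)$ at moment 0 and in the first $k$ passes, and $E_k$ in any later pass. For $r>q$ put

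$$Q_r(0)=E_0,\qquad Q_r(\tau)=R_{r-1}(\tau)\cup a(\tau).$$

Write $X\preceq Y$ if $|X\triangle Y|\le\lambda(|Y|-|X|)$. This relation is transitive and holds whenever $X\subseteq Y$. By (i) and (iii), $R_r(\tau-1)\preceq R_r(\tau)$, and these two sets differ in at most $\lambda$ clients. Moreover, for $r>q$,

$$Q_r(\sigma)\preceq R_r(\tau)\ \text{ for all }\sigma\le\tau,\qquad Q_r(\sigma)=R_r(\tau)\ \text{ for some }\sigma\le\tau.\tag{4}$$

To check (4), let $r=q+k$. Before pass $k$ we have $Q_r=R=R_r$, because $a(\tau)\subseteq R(\tau)$ by (ii). In pass $k$ we have $Q_r=R_r$ through the block of $a_{t_k}$, where both equal $E_k$. For the rest of that pass $Q_r\subseteq E_k=R_r$. In later passes $R_r=E_k$, and $Q_r$ only repeats earlier values.

*Step 5. The heuristic follows the trajectory.* We show by induction on $r\ge q$ that, throughout block $\tau$, every set at level $r$ has a region within $O(1)$ clients of $R_r(\tau)$. Step 3 gives the case $r=q$.

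Let $r>q$. By induction, every offer to level $r$ in block $\sigma$ has a region within $O(1)$ of $Q_r(\sigma)$. The block makes $cW$ offers $(S,j)$, and a given set $S\cup\{j\}$ arises from at most $2r$ of them. So at least $W$ distinct sets are offered. Step 3 supplies the corresponding statement for $\sigma=0$.

Let $T$ be held at level $r$ during block $\tau$. The second part of (4), applied to $\tau-1$, gives

$$F(T)\ge|R_r(\tau)|-O(1).$$

The region of $T$ is within $O(1)$ of some $Q_r(\sigma)$ with $\sigma\le\tau$. Hence $|R_r(\tau)|-|Q_r(\sigma)|=O(1)$. The first part of (4) now gives $|R_r(\tau)\triangle Q_r(\sigma)|=O(1)$, which completes the induction.

*Step 6. The error.* There are $\Gamma=K^{p+1}DB$ main positions. The words $a_D,a_{2D},\dots,a_{KD}$ show that $z\ge K\Gamma$. By Step 5,

$$z_{DP}\le|E_p|+O(1)\le K\Gamma\,[1-(1-q/K)\alpha^p]+\kappa D+O(1),$$

where $\kappa D$ accounts for the drift zones and $\kappa$ depends only on $K$ and $p$. Since $z_R\ge0$, we have $G\ge1-z_{DP}/z$. Choose $B$ large, and then $D$ large. Q.E.D.

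When $q+p-1\le K$, Theorems 1(a) and 2 differ by one factor $\alpha$. Thus raising the width from $\sum_{i<q}\binom ni$ to any $o(n^q)$, and choosing the best index rule, together gain at most one greedy step. For width one the bounds are exact.

**THEOREM 3.** *Let $W=1$ and $1\le p<K$. The supremum of $G$ is $\alpha^p$ over arbitrary orders and $\alpha^{p+1}$ for Baker's order. No index rule has a smaller supremum than Baker's.*

**PROOF.** Everything follows from Theorems 1 and 2 with $q=1$, except the lower bound $\alpha^p$. For that bound, take the problem above with $q=1$, keep its order, and delete the clients served by $b_0$. Level $r$ now evolves as level $r+1$ did before, and Step 5 is valid through level $K+1$. There remain $(K-1)\Gamma$ main clients, which $K$ sites can serve. The heuristic misses at least $K\Gamma\alpha^{p+1}-\kappa D-O(1)$ of this value. The resulting lower bound on the error tends to $\alpha^p$. Q.E.D.

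## 3. Random Orders

From now on $W=p=1$. Part (a) below uses the sampling argument of stochastic greedy [14] and Pareto optimization [7], [11]. The expression arising in part (b) is the one from the classical secretary problem.

**THEOREM 4.** (a) *If the heuristic scans $n$ independent uniform draws from $J$, then $\mathbb E\,G\le\alpha^K+1/(2\sqrt K)$.*

(b) *If it scans a uniformly random permutation of $J$, then $\mathbb E\,G\le1-1/e$.*

**PROOF.** Fix an optimal set $O$ of $K$ sites. Condition on the places in the sequence occupied by members of $O$, and on all other entries. Note that the value at a level never decreases.

(a) The number $X$ of such places is binomial, with mean $K$ and variance at most $K$. Their occupants are independent and uniform in $O$. Applying (1) to level $k$ at the $(k+1)$st place gives a conditional expected error of at most

$$\alpha^{\min(X,K)}\le\alpha^K+(K-X)^+/K.$$

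Finally, $\mathbb E(K-X)^+=\frac12\mathbb E|K-X|\le\frac12\sqrt K$.

(b) Let $u_k$ be the expected value at level $k$ just before the $(k+1)$st member of $O$ arrives. Given the past, that member is uniform among the $K-k$ that remain. By (1) and (2),

$$u_{k+1}\ge\frac{K-k-1}{K-k}\,u_k+\frac zK\qquad(0\le k\le K-2).$$

Dividing by $K-k-1$ and summing gives

$$u_{K-s}\ge z\,\frac sK\sum_{i=s}^{K-1}\frac1i\qquad(1\le s<K).$$

For $K=2$, take $s=1$. Otherwise put $x=K/e$ and $s=\lfloor x\rfloor$. The sum is at least $(x-s)/s+\ln(K/x)=x/s$, so $u_{K-s}\ge z/e$. Q.E.D.

## 4. An Example for Random Permutations

One might expect the difference between the two parts of Theorem 4 to be a defect of the proof. Some difference is unavoidable.

**THEOREM 5.** *For every sufficiently large $K$ divisible by 10, there is a problem on which Baker's heuristic, scanning a uniformly random permutation, has $\mathbb E\,G>0.38$.*

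To lose more than $1/e$, the heuristic should hold sets that overlap the optimal sites still to come more than those already seen. It must remember which optimal sites have passed without using them. We store this information in the *value* held at one level. That value later acts as a threshold and selects a site whose label names the stored set. The higher levels are then rebuilt according to the label.

We first show that ties can be broken as we please.

**LEMMA 2.** *Assign an arbitrary real rank to each set of sites, with rank 0 for $\emptyset$. One can add clients of arbitrarily small total value so that $F$ becomes strictly increasing, and sets of equal size are compared first by their original value and then by rank. Sets that agree in size, original value and rank remain tied.*

**PROOF.** The functions $S\mapsto\mathbf 1[S\subseteq U]$, $U\subseteq J$, form a basis of all set functions, by triangularity. Taking complements, we can write the rank as $\sum_{T\ne\emptyset}\beta_T\mathbf 1[S\cap T\neq\emptyset]$. Choose $\beta>\max|\beta_T|$. For each nonempty $T$, add a client worth $\delta(\beta+\beta_T)$ at the sites of $T$ and zero elsewhere. This adds to $F(S)$ the rank times $\delta$, plus a function of $|S|$. Take $\delta$ small. Q.E.D.

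Next we define the value profile of the final solution. Put

$$h=1/(K-2),\qquad \xi_1=0.4Kh,\qquad\xi_2=\xi_1+0.101,\qquad\xi_3=0.9Kh.$$

Let $v$ be the continuous function with $v(0)=0$ and

$$v'=1-v\ \text{ on }(0,\xi_1),\qquad v'=1-v(\xi_1)\ \text{ on }(\xi_1,\xi_2),\qquad v'=1-v/0.9\ \text{ on }(\xi_2,\xi_3).$$

It is increasing and concave. Put $\mu=v(\xi_3)/0.9$ and $\rho=1-v(\xi_1)/\mu$. As $K\to\infty$, the limits to five places are

$$v(\xi_1)\to0.32968,\quad v(\xi_2)\to0.39738,\quad v(\xi_3)\to0.57737,\quad\mu\to0.64153,\quad\rho\to0.48610.$$

In particular, $v'\ge1-\mu>0.35$ for large $K$.

**LEMMA 3.** *For large $K$, the following hold for $y\ge0$ whenever all arguments lie in $[0,\xi_3]$:*

$$v(y+h)-v(y)\ge(1-v(y)/0.9)/K,\tag{5}$$

$$v(\xi_1+u)+\rho\,v(y)\le v(\xi_1+u+y)\qquad(0\le u\le0.101),\tag{6}$$

$$v(x)+v(y)-v(x)v(y)/\mu\le v(x+y)\qquad(0\le x\le\xi_1).\tag{7}$$

**PROOF.** We have $v'\ge1-v/0.9$ on all three pieces. So the left side of (5) is at least $(0.9-v(y))(1-e^{-h/0.9})$. Now use $1-e^{-s}\ge s/(1+s)$ and $1/h+1/0.9\le K$.

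Let $\omega(x)=e^xv'(x)$. This function is at least 1 below $\xi_2$. Above $\xi_2$ it decreases, and its final value tends to $0.8817\ldots$. Hence $\omega\ge0.88$ throughout.

For (6), it suffices that $v'(\xi_1+u+s)\ge\rho v'(s)$. If $s\le\xi_1$, the left side is at least $0.88e^{-\xi_2}e^{-s}>0.53\,v'(s)$. If $s>\xi_1$, the right side is at most $\rho e^{-\xi_1}<0.33$, while the left side exceeds $0.35$.

For (7), fix $y$ and subtract the left side from the right. The difference vanishes at $x=0$, and its derivative in $x$ is

$$e^{-x}\,[\,e^{-y}\omega(x+y)-1+v(y)/\mu\,].$$

If $y\ge0.3$, then $v(y)/\mu\ge1.37(1-e^{-y})$, so the bracket is at least $0.37-0.49e^{-y}>0$. If $y<0.3$, then $v(y)=1-e^{-y}$. The bracket is then nonnegative while $x+y<\xi_2$, and is decreasing afterwards. The minimum of the difference therefore occurs at $x=0$ or $x=\xi_1$. The latter case is (6) with $u=0$. Q.E.D.

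**PROOF OF THEOREM 5.** We describe sites as subsets of a measure space. The *weight* of a set of sites is the measure of their union. Taking the finitely many atoms as clients gives a matrix whose objective is this weight. Put

$$a=K/10,\qquad b=\lfloor\sqrt K\rfloor,\qquad w=1/(K-a-1)>h,\qquad[K]=\{1,\dots,K\}.$$

*Step 1. The sites.* The space has three parts:

- $b$ *clock points*, each of measure $2w$;
- *memory points* $(k,i)\in[K]\times\{1,\dots,a+1\}$, each of measure $w/K$;
- the *main part* $[K]\times[0,1]^2$, with uniform measure of total mass 1.

Below, $A$ ranges over the $a$-subsets of $[K]$, numbered $\nu(A)=1,\dots,L$. The types of sites are as follows.

- For $k\in[K]$, type $o_k$ consists of all memory and main points with first coordinate $k$. These types are disjoint and have weight $w$, so $z\ge Kw$.
- For $i\le b$, types $t_i$ and $t_i'$ both consist of clock point $i$.
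- For $i\le a+1$, type $e_i$ consists of the memory points $[K]\times\{i\}$ and has weight $w$. Each *labelled* type $e^A$ has the same points as $e_a$.
- For $r\le0.4K$, the *early* type is
$$g_r=[K]\times[0,\mu]\times\Big[\frac{v((r-1)h)}\mu,\frac{v(rh)}\mu\Big].$$
- For $r\le0.9K$, the *late* types are
$$g_r^A=([K]\setminus A)\times\Big[\frac{v((r-1)h)}{0.9},\frac{v(rh)}{0.9}\Big]\times[0,1].$$

Both $g_r$ and $g_r^A$ have weight $v(rh)-v((r-1)h)\le h$.

Call $t_1,\dots,t_b,e_1,\dots,e_{a+1},g_1,\dots,g_{0.4K}$ the *basic* types, and let $P_r$ consist of the first $r$ of them. They are disjoint up to measure zero, and their weights are nonincreasing. Put

$$r_0=b+a+1,\qquad r_1=r_0+0.4K,\qquad V_0=(2b+a+1)w.$$

Thus $P_{r_0}$ covers the clock and memory points, whose total measure is $V_0$.

Each $o_k$ has one copy and each $t_i'$ has $N=\lceil b/0.1005\rceil$ copies. These are the *rare* sites. All others are *frequent*. For a large integer $\Lambda$, each basic type has $\Lambda^{L+1}$ copies, $e^A$ has $\Lambda^{L+1-\nu(A)}$ copies, and each late type has $\Lambda$ copies.

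*Step 2. The ranks.* A list of types will denote any set having one site of each listed type. Put $P_i'=\{t_1',\dots,t_i'\}$ and, for $r\ge0$,

$$H_r^A=P_b'\cup\{e_1,\dots,e_{a-1},e^A,e_{a+1}\}\cup\{g_1^A,\dots,g_r^A\}.$$

This set has size $r_0+r$ and weight $V_0+v(rh)$. Apply Lemma 2 with the following ranks.

| Set | Rank |
|---|---|
| $P_r$, $1\le r\le r_1$ | 1 |
| $P_i'$, $1\le i\le b$ | 2 |
| $P_b$ together with $r$ of the $o_k$, $1\le r<a$ | 2 |
| $P_b'\cup\{e_1,\dots,e_r\}$, $1\le r<a$ | 3 |
| $P_b\cup\{o_k:k\in A\}$ | $2\nu(A)$ |
| $P_b'\cup\{e_1,\dots,e_{a-1},e^A\}$ | $2\nu(A)+1$ |
| $H_r^A$ | 2 |
| Any other set | 0 |

Since $F$ is now strictly increasing, level $r$ holds exactly $r$ sites from the $r$th arrival on. It compares offers by weight and then by rank, and keeps its incumbent when both are tied.

*Step 3. A bound on weights.* Any $k\le0.9K$ late sites have weight at most $v(kh)$. Indeed, suppose they have $k'$ distinct subscripts. One representative of each gives at most $v(k'h)$ in total, by concavity. Each further site adds at most $h/9$, while $v'>1/9$.

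We claim that a set of size $r_0+r\le K$ has

$$\text{weight}\le V_0+v(rh)\tag{8}$$

in either of two cases:

(I) it contains $P_{r_0}$ or some $H_0^A$, and no $o_k$;

(II) it contains $P_{r_1}$, and at most $0.101K$ of the $o_k$.

By the product structure, early sites of weight $\theta$ and late sites of weight $\theta'$ together weigh $\theta+\theta'-\theta\theta'/\mu$. This expression is nondecreasing in both arguments on $[0,\mu]^2$. Case (I) therefore follows from (7).

In case (II), suppose there are $uK$ of the $o_k$ and $y/h$ late sites. The weight in the main part is at most

$$v(\xi_1)+u(1-v(\xi_1))+\rho v(y)=v(\xi_1+u)+\rho v(y).$$

Since $\xi_1+u+y\le rh$, (6) gives (8).

*Step 4. The order.* Generate the permutation by giving the sites independent uniform arrival times in $[0,1]$. Let $T_0=0$, and let $T_i$ be the first arrival of type $t_i'$ after $T_{i-1}$.

If time is wrapped around a circle, the increments $T_i-T_{i-1}$ are independent minima of $N$ uniform variables. Each has mean $1/(N+1)$ and variance at most $1/N^2$. So $T_b\to0.1005$ in probability as $K\to\infty$. The times of the $o_k$ are independent of $T_b$. Hence, with probability tending to one:

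(α) $T_b<1$, and between $a$ and $0.101K$ of the $o_k$ arrive before $T_b$.

A *round* of a family of types is an interval in which each of them occurs. Successive rounds are disjoint. Fix $K$ and the rare arrival times, and let $\Lambda\to\infty$. The wait for a type with $M$ copies is of order $1/M$ in probability. The following therefore hold with probability tending to one.

(β) The sequence begins with $K$ rounds of the basic types, before any other type occurs.

(γ) After $T_b$, there are $K$ basic rounds before any labelled site. The labelled types then make their first appearances after $T_b$ in increasing order of $\nu$. Each such appearance is followed by a basic round before the next. After these come $K$ rounds of all frequent types. All this precedes the next rare site and the end of the sequence.

Choose $\Lambda$ so that (α), (β) and (γ) hold together with probability $1-o(1)$ as $K\to\infty$. We follow the heuristic on this event.

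*Step 5. Before $T_b$.* Among sets of $r\le r_1$ basic sites, $P_r$ has maximum weight and is the only one of positive rank. By (β) and induction on $r$, level $r\le r_1$ holds $P_r$ after the initial rounds. Every higher level then holds a set containing $P_{r_1}$, since only such sets attain the maximum weight.

For $r\le r_0$, the set $P_r$ has maximum weight among *all* sets of $r$ sites. These levels can therefore change only by an increase in rank. Level $i\le b$ changes from $P_i$ to $P_i'$ exactly at $T_i$. Until $T_b$, all sets at levels $r\ge b$ contain $P_b$, so none of the ranked sets containing $P_b'$ is offered above level $b$.

For $1\le r<a$, level $b+r$ acquires $P_b$ together with the first $r$ of the $o_k$ to arrive. By (α), just before $T_b$ level $b+a$ holds

$$P_b\cup\{o_k:k\in A\}$$

for some $A$ all of whose sites have already arrived. Fix this $A$.

Level $r_0$ keeps $P_{r_0}$. Inductively, each level $r_0+r\le r_1$ keeps $P_{r_0+r}$. To see this, put $\theta=v((r-1)h)$ and consider adding a site to $P_{r_0+r-1}$. Adding $g_r$ gains $(1-\theta)(1-e^{-h})$. Adding an $o_k$ gains $(1-\theta)/K$, and adding a late site gains at most $(1-\theta/\mu)(1-e^{-h})$. Neither gain is larger, nor is that of any other site. Rank settles ties in favor of the incumbent.

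Thus at time $T_b$, levels $r_0,\dots,r_1$ hold sets of class (I), and all higher levels hold sets of class (II).

*Step 6. Reading the stored set.* During the first $K$ rounds in (γ), level $b+r$ acquires $P_b'\cup\{e_1,\dots,e_r\}$ for each $r<a$. Level $b+a$ still holds a set of rank $2\nu(A)$. It rejects the offers made by $e^{A'}$ with $\nu(A')<\nu(A)$, and accepts the offer made by $e^A$.

Before a larger label appears, a site $e_{a+1}$ arrives, and level $r_0$ acquires $H_0^A$. No set of that size has greater weight or greater rank. So level $r_0$ never changes again.

Until the next rare site, every set at a level $r\ge r_0$ remains in class (I) or (II), and so obeys (8). It also contains $P_{r_0}$ or $H_0^A$, so it is not of the form $H_s^{A'}$ with $A'\ne A$. The set $H_r^A$ attains (8) and has rank 2. By induction on $r$, the last $K$ rounds in (γ) therefore install $H_r^A$ at level $r_0+r$, for all $r\le K-r_0$.

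*Step 7. The rest of the sequence.* These levels never change again. A frequent site added to $H_r^A$ gives a set of class (I), which cannot displace $H_{r+1}^A$. A rare clock site adds no weight. Any $o_k$ still to come has $k\notin A$, so it adds $(1-v(rh)/0.9)/K$. By (5), it cannot displace $H_{r+1}^A$ either.

The lower levels have weight at most $V_0$. Taking the added clients of Lemma 2 to have total value $o(1)$, we obtain, with probability $1-o(1)$,

$$\frac{z_{DP}}z\le\frac{V_0+v(\xi_3)}{Kw}+o(1)=0.1+0.9\,v(\xi_3)+o(1)<0.6197 .$$

Since $G\ge1-z_{DP}/z\ge0$ always, it follows that $\mathbb E\,G>0.38$ for large $K$. Q.E.D.

Theorem 5 does not determine the worst case for random permutations. For the values of $K$ it covers, the worst-case expected error lies between $0.38$ and $1-1/e$. The problems in Theorems 2 and 5 are also very large, and we do not know whether a number of sites polynomial in $K$ suffices to separate shuffling from sampling.
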